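# The Quality Assumption Changes the Minimax Rate of Active Learning with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of abstaining classifiers under the *quality* assumption, which Shekhar, Ghavamzadeh and Javidi (2019) use to adapt to unknown smoothness. We show that this assumption makes the problem polynomially easier. For a $\beta$-Hölder regression function on $[0,1]^D$ with margin exponent $\alpha$ and small quality $q$, the minimax excess risk is of order $n^{-\beta(1+\alpha)/(2\beta+d)}$ with $d=D(1-\Theta(q))$ in place of $D$. Our bounds have no logarithmic factors and are uniform in $q$, so the usual rate improves exactly when $q\log n\to\infty$. The upper bound covers fixed-cost and bounded-rate abstention in the membership-query, pool-based and stream-based models. It rests on a martingale inequality showing that quality makes the boundary of every level set thin. We also give an algorithm that adapts to the smoothness, and show that for a uniform marginal, quality alone gives the minimax rate $n^{-\Theta(q)}$ in every dimension.

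## 1 Introduction

We consider binary classification in which the classifier may withhold its decision and the learner chooses which $n$ labels to see. Shekhar, Ghavamzadeh and Javidi (2019), henceforth SGJ, study three versions of this problem. In **Setting 1**, each abstention costs $\lambda$. In **Setting 2**, abstention is free but limited to a fraction $\delta$ of the inputs, and the input marginal is known. **Setting 3** has the same constraint, but the marginal is seen only through unlabelled samples. Under Hölder and margin conditions, SGJ show that the minimax excess risk is essentially $n^{-\beta(1+\alpha)/(2\beta+D)}$.

To reach this rate without knowing $\beta$, they assume that the regression function has *quality* $q>1/\log n$. This means that each cell of a tree of partitions contains two subcells, of relative volume at least $q$, whose averages differ by at least half the variation in the cell. The purpose of the assumption is to make that variation estimable, and the adaptive algorithm is compared with the rate that holds without it.

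However, the hard instances behind that rate violate the assumption. One of them is periodic on a fixed region with a polynomially small period, so coarse averages miss its variation. This suggests a question: *what is the minimax rate on the class where the quality assumption holds?*

For every fixed $q$, it is polynomially faster. Along a random branch of the tree, the cell averages form a bounded martingale. Quality forces this martingale to accumulate variance of order $q$ per level, in units of the squared local variation. A typical branch therefore remains undecided about a given threshold for only $O(1/q)$ levels.

**Prior Work:** Chow (1957) derived the optimal abstaining rules. Herbei and Wegkamp (2006) and Denis and Hebiri (2015) analyzed passive plug-in rules for a fixed cost and a bounded rate, respectively. In active learning without abstention, Minsker (2012) adapted to smoothness under an additional condition of self-similarity type. Locatelli, Carpentier and Kpotufe (2017) removed that condition, and proved that the rate above is optimal up to logarithms for unrestricted marginals.

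Quality, and the estimation of variation from subcell averages, are due to Slivkins (2011). Bull (2015) developed these ideas for noisy optimization, treating quality and zooming dimension as separate parameters. Related self-similarity conditions are used for confidence bands, where they are usually justified by showing that they exclude few functions or preserve the minimax rate (Giné and Nickl, 2010; Patschkowski and Rohde, 2019). We know of no earlier result showing that quality changes a minimax exponent.

We use two classical ideas from analysis: packing conditions imply exponential decay (John and Nirenberg, 1961), and porous sets have less than full dimension (see Koskela and Rohde, 1997).

**Contributions:** In Section 3 we give an algorithm whose rate has $D(1-cq)$ in place of $D$, for an absolute constant $c>0$. It works in all three settings and all three query models, even when the marginal gives no mass to the subcells that witness the quality. In Section 4 we obtain a gain of the same order without knowing the smoothness. In Section 5 we prove a lower bound with $D(1-4q)$ in place of $D$, and deduce that $q\asymp1/\log n$ is the scale at which the rate starts to improve. In Section 6 we remove the smoothness assumption. These results determine the order of the gain in the exponent, but not its constant.

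## 2 Preliminaries

Let $\mathcal X=[0,1]^D$, with Lebesgue measure $\nu$. A problem consists of a marginal $P_X$ and a regression function $\eta(x)=P(Y=1\mid X=x)$. Put $s=|\eta-1/2|$, and define $\hat s,\tilde s$ in the same way from estimates $\hat\eta,\tilde\eta$.

A classifier $g$ abstains at $x$ with some probability $\chi(x)$, and otherwise predicts a label. Let $R(g)$ be the probability that it makes a wrong prediction.

- **Fixed cost.** Given $\lambda\in(0,1/2)$, we minimize $R_\lambda(g)=R(g)+\lambda\int\chi\,dP_X$. The threshold is $\gamma=1/2-\lambda$.
- **Bounded rate.** Given $\delta\in(0,1)$, we minimize $R(g)$ subject to $\int\chi\,dP_X\le\delta$. The threshold $\gamma$ is a $\delta$-quantile of $s$, that is, $P_X(s<\gamma)\le\delta\le P_X(s\le\gamma)$.

A *plug-in rule* of $\hat\eta$ abstains with probability
$$\hat\chi=\mathbb 1\{\hat s<u\}+\theta\,\mathbb 1\{\hat s=u\},$$
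and otherwise predicts $\mathbb 1\{\hat\eta\ge1/2\}$. For a fixed cost, $(u,\theta)=(\gamma,1)$. For a bounded rate, $u$ and $\theta\in[0,1]$ are chosen so that $\int\hat\chi\,dP_X=\delta$. The plug-in rule of $\eta$ is Bayes optimal, and $\mathcal E(g)$ denotes the excess risk over it.

**Active learning models:** In the *membership-query* model, the learner can request an independent label at any point. In the *pool-based* and *stream-based* models, it can label only points drawn from $P_X$, and in a stream it must decide on arrival. Our algorithm uses at most five independent blocks of $m\ge2$ unlabelled points.

### 2.1 Definitions and Assumptions

We use the standard tree of partitions. Its root is $\mathcal X$, and a cell of depth $h$ is halved along coordinate $1+(h\bmod D)$. A cell of depth $h$ has volume $2^{-h}$ and diameter at most $2\sqrt D\,2^{-h/D}$. A *$j$-descendant* of a cell is a subcell $j$ levels below it. For a cell $E$ and a level $\tau\in\mathbb R$, let
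$$\bar\eta_E=\frac1{\nu(E)}\int_E\eta\,d\nu,\qquad V_E=\sup_E\eta-\inf_E\eta,\qquad M_E(\tau)=\sup_E|\eta-\tau|.$$

**Assumptions:**

- **(MA)** $P_X(|s-\gamma|\le u)\le C_0u^\alpha$ for all $u>0$, where $\alpha\ge0$.
- **(HÖ)** $|\eta(x)-\eta(y)|\le L\|x-y\|^\beta$ for all $x,y$, where $0<\beta\le1$.
- **(QU)** $\eta$ has quality $q=2^{-k}$, for an integer $k\ge1$. That is, every cell $E$ has two $j$-descendants $F^+,F^-$, for some $j\le k$, such that $\bar\eta_{F^+}-\bar\eta_{F^-}\ge V_E/2$.

We call $F^\pm$ *witnesses*. We can always take $j=k$, because the range of the averages can only grow with depth. (QU) is SGJ's definition of quality, with its integrals read as averages as in Slivkins (2011). Restricting $q\le1/2$ to powers of two changes it by less than a factor of two.

Throughout, we write
$$\varrho_n(d)=n^{-\beta(1+\alpha)/(2\beta+d)}.$$
Constants denoted by $C$ never depend on $n$, $m$ or $q$.

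## 3 Active Learning Algorithm

### 3.1 Quality makes level boundaries thin

The following inequality does not require continuity of $\eta$. It is proved, with its corollary, in Appendix A.

**Lemma 1.** *Under (QU), for every cell $E_0$ and every level $\tau$,*
$$\sum_{E\subseteq E_0}\nu(E)\left(\frac{V_E}{M_E(\tau)}\right)^2\le\frac{94}{q}\,\nu(E_0).$$
*The sum is over cells of all depths, with $0/0=0$.*

Say that $E$ *crosses* $\tau$ if $V_E>0$ and $\inf_E\eta\le\tau\le\sup_E\eta$.

**Corollary 1.** *Under (QU), at most a fraction $e^{1-qj/94}$ of the $j$-descendants of a cell $F$ cross any given level. The average variation of the $j$-descendants of $F$ is at most $e^{1-qj/94}V_F$.*

### 3.2 Confidence intervals from an arbitrary design

A pool or a stream may contain no point of the witnesses, and it does not provide Lebesgue averages. We handle this by a dichotomy. Where the available points are well spread, they reveal the variation of $\eta$. Where they are not, the region that contains them shrinks quickly with depth.

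Let $\mathcal S$ be any family of cells of depth $h$, with a number $z_G$ for each $G\in\mathcal S$. Let $\epsilon>0$ and $J=470/q$. We call a cell

- *reached* if it contains a member of $\mathcal S$;
- *sparse* if its depth is at most $h-J$ and fewer than $7/8$ of its $J$-descendants are reached;
- *readable* if its depth is at most $h-J-k$ and none of its $k$-descendants is sparse.

For readable $E$, let $z_E$ and $\hat V_E$ be the minimum and the range of $\{z_G:G\in\mathcal S,\ G\subseteq E\}$. Define
$$T_E=[z_E-4\hat V_E-9\epsilon,\ z_E+4\hat V_E+9\epsilon],\qquad I_G=[0,1]\cap\bigcap_{E\supseteq G,\ E\text{ readable}}T_E.\tag{1}$$
From now on, $c=1/120000$. We have not optimized numerical constants.

**Lemma 2.** *Assume (QU), and suppose that each $z_G$ is within $\epsilon$ of $[\inf_G\eta,\sup_G\eta]$. Then $\eta(G)\subseteq I_G$ for all $G\in\mathcal S$. Moreover, for every level $\tau$,*
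$$\#\{G\in\mathcal S:\ \tau\in I_G,\ |I_G|>68\epsilon\}\le3\cdot2^{h(1-6cq)}.$$

The proof is in Appendix B.

### 3.3 The algorithm

**Outline of Algorithm 1.** A pilot estimate locates the threshold approximately. A screening step at half the final depth then builds the intervals (1). Only cells whose intervals are wide and close to a relevant level are sampled at the final depth.

To *sample a family of disjoint cells $r$ times* in the membership model, we request $r$ labels in each cell. In the other models, we take a fresh block of $m$ points and label the first $r$ that fall in each cell. A cell is *served* if it receives $r$ labels.

**Steps of Algorithm 1.** The algorithm is given $n$, $\beta$ and $q$.

1. *Parameters.* Let $H$ be the largest positive integer with $200\cdot2^{H(1-cq+2\beta/D)}\le n$. If there is none, return a rule that never abstains. Set
$$t=\lfloor cqH\rfloor,\quad h=\lceil H/2\rceil,\quad\epsilon=2^{-H\beta/D},\quad w=2^{-(H-t)\beta/D},\quad\omega=2^tw.$$
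2. *Pilot.* Sample all cells of depth $H-t$, $\lceil w^{-2}\rceil$ times. Let $\tilde\eta$ be the label average on each served cell, and $1/2$ elsewhere.
3. *Relevant levels.* In Setting 1, put $\tilde\gamma=\gamma$. Otherwise let $\tilde\gamma$ be a $\delta$-quantile of $\tilde s$, under $P_X$ in Setting 2 and under the empirical measure of a fresh block in Setting 3. Let $W$ be the set of numbers within $3\omega$ of $\{1/2-\tilde\gamma,\ 1/2,\ 1/2+\tilde\gamma\}$.
4. *Screening.* Sample all cells of depth $h$, $\lceil H^2\epsilon^{-2}\rceil$ times. Compute (1) from the served cells and their label averages. Call a served cell $G$ *narrow* if $I_G\ne\emptyset$ and $|I_G|\le68\epsilon$. Call it *marked* if $|I_G|>68\epsilon$ and $I_G$ meets $W$.
5. *Refinement.* Sample all depth-$H$ subcells of marked cells, $\lceil\epsilon^{-2}\rceil$ times. Skip this step if the total number of labels requested would exceed $n$.
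6. *Estimate.* Let $\hat\eta$ be the midpoint of $I_G$ on each narrow cell, the label average on each cell served in Step 5, and $\tilde\eta$ elsewhere.
7. *Output.* In Settings 1 and 2, return a plug-in rule $\hat g$ of $\hat\eta$. In Setting 3, calibrate this rule on a fresh block at the empirical rate $\delta-\sqrt{\log m/m}$. If that number is not positive, never abstain.

**Theorem 1.** *Assume (MA), (HÖ) and (QU). In each setting and each query model, Algorithm 1 uses at most $n$ labels and satisfies*
$$\mathbb E\,\mathcal E(\hat g)\le C\left(\varrho_n\big(D(1-cq)\big)+\frac nm+\sqrt{\frac{\log m}m}\right),$$
*where $C$ depends only on $D,L,\beta,C_0,\alpha$. The second term is absent in the membership model, and the third is absent in Settings 1 and 2. The abstention constraint holds surely in Setting 2, and with probability at least $1-2/m^2$ in Setting 3.*

The proof is in Appendix C. The first term dominates once $m\ge n^{2+\alpha}$.

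## 4 Adaptivity to Smoothness Parameters

We next show that the gain remains available when the smoothness is unknown. As in SGJ's adaptive analysis, we take Setting 1 with membership queries.

**Steps of Algorithm 2.** The algorithm is given $n$ and $q$. For $\epsilon=1,1/2,1/4,\dots$, it makes a pass through the tree, starting at the root. To visit a cell $E$:

1. Query $\lceil2\epsilon^{-2}\log n\rceil$ uniform points in each $k$-descendant of $E$. Let $z^-$ and $z^+$ be the smallest and largest label averages.
2. Put $\hat v=z^+-z^-$ and $I=[z^--\hat v-3\epsilon,\ z^++\hat v+3\epsilon]$.
3. If $\hat v>8\epsilon$ and $I$ contains $\lambda$ or $1-\lambda$, *split* $E$ and visit both children. Otherwise set $\hat\eta=z^-$ on $E$.

When the budget is exhausted, return the plug-in rule of the last completed pass, or any rule if there is none.

**Theorem 2.** *Assume (MA), (HÖ) and (QU), and let $n\ge2$. With probability at least $1-2n^{-3}$, Algorithm 2 satisfies*
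$$\mathcal E(\hat g)\le C\left(\frac{\log n}{qn}\right)^{\frac{\beta(1+\alpha)}{2\beta+D(1-q/600)}}.$$

The proof is in Appendix D.

## 5 Lower Bounds

We now show that the gain in Theorem 1 has the right order. The construction uses Assouad's method, with independent bumps on the cells whose binary addresses avoid a long run of zeros. The remaining cells carry known bumps, which serve as witnesses for their ancestors.

Let
$$q_0(D)=2^{-D(2\lceil\log_2 2D\rceil+1)},\qquad b=\min\left\{\frac L{24D^{3/2}},\ \frac\lambda2,\ \frac{1/2-\lambda}2\right\},$$
where we take $\lambda=1/4$ in the bounded-rate problem.

**Theorem 3.** *Let $q\le q_0(D)$ and $C_0\ge1+b^{-\alpha}$. Consider any learner that knows $P_X$ and makes at most $n$ membership queries. In the bounded-rate problem, require its expected abstention rate to be at most $\delta$. Then there is a problem satisfying (MA), (HÖ) and (QU) on which*
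$$\mathbb E\,\mathcal E(\hat g)\ge C^{-1}\varrho_n\big(D(1-4q)\big).$$

Such a learner can simulate a pool or a stream, so the bound holds in those models too. The proof is in Appendix E.

Let $\mathcal R_n(q)$ be the minimax expected excess risk under the three assumptions, in Setting 1 or 2 with membership queries.

**Corollary 2.** *Let $C_0\ge1+b^{-\alpha}$. For any sequence of qualities $q_n$,*
$$\mathcal R_n(q_n)=o\big(n^{-\beta(1+\alpha)/(2\beta+D)}\big)\quad\Longleftrightarrow\quad q_n\log n\to\infty.$$

*Proof.* The exponents in Theorems 1 and 3 differ from that of $\varrho_n(D)$ by amounts of order $q$. Hence $\mathcal R_n(q)/\varrho_n(D)$ is at most $Cn^{-q/C}$ for all $q$, and at least $C^{-1}n^{-Cq}$ for $q\le q_0(D)$. If $q_n\log n$ is bounded along a subsequence, the lower bound eventually applies along it. ∎

## 6 Learning without Smoothness

SGJ remark that their adaptive scheme also applies when similarity between inputs is only implicit in the tree. For a uniform marginal, quality alone determines a rate.

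**Theorem 4.** *Consider Setting 1 with membership queries and $P_X=\nu$, and let $q\le1/8$. The minimax expected excess risk over all measurable $\eta$ satisfying (QU) lies between $C^{-1}n^{-8q}$ and $Cn^{-q/131}$, where $C$ depends only on $\lambda$.*

Neither bound depends on $D$. Uniform consistency on these classes again holds exactly when $q_n\log n\to\infty$. The proof is in Appendix F.

## 7 Discussion

**Comparison with the near-$\lambda$ dimension.** SGJ's upper bounds depend on the packing dimension of the region where $\eta$ is close to a threshold. (QU) does not bound that dimension, since $\eta$ may equal $\lambda$ on a whole cell of zero $P_X$-mass. Our algorithms recognize flat cells and stop refining them. SGJ also use a detectability assumption to exploit a small dimension in Setting 3. We do not need one, because Lemma 2 holds at every level.

**The source of the gain.** It matters that the witnesses are cells. If measurable subsets of relative volume at least $q$ are allowed instead, the lower bound $C^{-1}\varrho_n(D)$ still holds for $q\le q_0(D)$; see Remark 1 in Appendix E.

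**The range of $q$.** Some dependence of $q_0$ on $D$ is unavoidable. A nonconstant continuous function takes values on both sides of some level along an open set of axis-parallel lines. A fraction at least of order $2^{-j}$ of the cells of depth $Dj$ then cross that level. Corollary 1 forces $q\le(94\log2)/D$. Thus the only continuous functions of quality $q\ge66/D$ are the constants.

## 8 Conclusions and Future Work

We showed that quality $q$ reduces the dimension in the minimax rate of active learning with abstention by a fraction of order $q$. The rate improves exactly when $q\log n\to\infty$. The main remaining question is the constant in this fraction, for which our upper and lower bounds are far apart. It would also be useful to find an analogue for $\beta>1$, with local polynomials replacing cell averages.

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
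- Bull, A. D. (2015). Adaptive-treed bandits. *Bernoulli* 21.
- Chow, C. K. (1957). An optimum character recognition system using decision functions. *IRE Transactions on Electronic Computers* EC-6.
- Denis, C. and Hebiri, M. (2015). Consistency of plug-in confidence sets for classification in semi-supervised learning. arXiv preprint.
- Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics* 38.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.
- Herbei, R. and Wegkamp, M. (2006). Classification with reject option. *Canadian Journal of Statistics* 34.
- John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14.
- Koskela, P. and Rohde, S. (1997). Hausdorff dimension and mean porosity. *Mathematische Annalen* 309.
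- Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- Minsker, S. (2012). Plug-in approach to active learning. *Journal of Machine Learning Research* 13.
- Patschkowski, T. and Rohde, A. (2019). Locally adaptive confidence bands. *Annals of Statistics* 47.
- Shekhar, S., Ghavamzadeh, M. and Javidi, T. (2019). Active learning for binary classification with abstention. arXiv:1906.00303.
- Slivkins, A. (2011). Multi-armed bandits on implicit metric spaces. *NeurIPS*.

## Appendix A: Proofs from Section 3.1

### A.1 Proof of Lemma 1

Draw a point uniformly from $E_0$, and let $E_j$ be the $j$-descendant that contains it. Fix $\zeta>0$ and put
$$f_j=\bar\eta_{E_j}-\tau,\qquad d_j=f_j-f_{j-1},\qquad M_j=M_{E_j}(\tau)+\zeta.$$
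We have
$$\mathbb E\frac{f_j^2}{M_j^2}\stackrel{(a)}{\ge}\mathbb E\frac{f_j^2}{M_{j-1}^2}\stackrel{(b)}{=}\mathbb E\frac{f_{j-1}^2}{M_{j-1}^2}+\mathbb E\frac{d_j^2}{M_{j-1}^2}.$$
Here **(a)** uses $M_j\le M_{j-1}$, and **(b)** uses $\mathbb E[d_j\mid E_{j-1}]=0$. Since $|f_j|\le M_j$, summation gives
$$\sum_{j\ge1}\mathbb E\frac{d_j^2}{M_{j-1}^2}\le1.\tag{2}$$

Condition on $E_j$, and let $\sigma_i^2=\mathbb E[d_{j+i}^2\mid E_j]$. Let $d_i^\pm$ be the value of $d_{j+i}$ on the witness $F^\pm$ of $E_j$. If the witnesses lie in the same $i$-descendant of $E_j$, then $d_i^+=d_i^-$. Otherwise they lie in distinct $i$-descendants, each of conditional probability $2^{-i}$. In both cases,
$$(d_i^+-d_i^-)^2\le2^{i+1}\sigma_i^2.$$

Put $a_i=2^{(i-k)/2}$, so that $\sum_{i=1}^ka_i\le S:=2+\sqrt2$. By (QU) and the Cauchy–Schwarz inequality,
$$V_{E_j}^2\le4\Big(\sum_{i=1}^k(d_i^+-d_i^-)\Big)^2\le\frac8q\Big(\sum_{i=1}^ka_i\sigma_i\Big)^2\le\frac{8S}q\sum_{i=1}^ka_i\sigma_i^2.$$
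Divide by $M_j^2$, use $M_j\ge M_{j+i-1}$, and apply (2):
$$\sum_{j\ge0}\mathbb E\frac{V_{E_j}^2}{M_j^2}\le\frac{8S}q\sum_{i=1}^ka_i\sum_{j\ge0}\mathbb E\frac{d_{j+i}^2}{M_{j+i-1}^2}\le\frac{8S^2}q<\frac{94}q.$$
Letting $\zeta\downarrow0$ proves the lemma. ∎

### A.2 Proof of Corollary 1

For $K\ge1$, call a family $\mathcal A$ of cells *$K$-packed* if $\sum_{E\in\mathcal A,\,E\subseteq E_0}\nu(E)\le K\nu(E_0)$ for every cell $E_0$. We use the following form of the John–Nirenberg argument.

**Lemma 3.** *Let $\mathcal A$ be $K$-packed and let $F$ be a cell. Let $p_j$ be the fraction of $j$-descendants of $F$ whose whole path from $F$, including both ends, lies in $\mathcal A$. Then $p_j\le e^{1-j/K}$.*

*Proof.* Put $A_j=\sum_{i\ge j}p_i$. Applying the packing condition inside each cell counted by $p_j$ gives $A_j\le Kp_j$. Hence $A_{j+1}\le(1-1/K)A_j$, and so $A_j\le Ke^{-j/K}$.

Let $i=\lceil K\rceil-1$. The claim is trivial for $j<i$. For $j\ge i$, the sequence $(p_j)$ is nonincreasing, so $Kp_j\le A_{j-i}\le Ke^{1-j/K}$. ∎

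If $E$ crosses $\tau$, then $M_E(\tau)\le V_E$, and every ancestor of $E$ also crosses $\tau$. By Lemma 1, the crossing cells form a $(94/q)$-packed family. Lemma 3 gives the first claim of the corollary. Integrating it over $\tau\in[\inf_F\eta,\sup_F\eta]$ gives the second. ∎

## Appendix B: Proof of Lemma 2

**Proof Outline.** We first show that the variation of a readable cell is estimated within a constant factor. We then show that the reached but unreadable cells form a packed family, and finish with Lemma 3.

If $h<J+k$, every $I_G$ equals $[0,1]$ and the stated bound exceeds $2^h$. We therefore assume that $h':=h-J-k\ge0$.

**Readable cells.** Let $E$ be readable and write $V=V_E$. We claim that
$$V/4-2\epsilon\le\hat V_E\le V+2\epsilon.\tag{3}$$
The upper bound is immediate. For the lower bound, assume $V>0$ and take $k$-descendants $F^\pm$ as witnesses. Choose a $J$-descendant $B$ of $F^+$ uniformly, and put $Z=\inf_B\eta-\bar\eta_{F^+}$. Then
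$$\mathbb EZ\ge-\mathbb EV_B\stackrel{(a)}{\ge}-V/32,\qquad Z\stackrel{(b)}{\le}V/2.$$
Here **(a)** follows from Corollary 1, since $e^{1-qJ/94}=e^{-4}<1/32$. Inequality **(b)** follows from $\sup_E\eta\le\bar\eta_{F^-}+V\le\bar\eta_{F^+}+V/2$.

Thus $p=\mathbb P(Z\ge-V/8)$ satisfies $-1/32\le p/2-(1-p)/8$, which gives $p\ge3/20>1/8$. Since $F^+$ is not sparse, some reached $B$ has $Z\ge-V/8$. It contains a cell $G\in\mathcal S$ with
$$z_G\ge\bar\eta_{F^+}-V/8-\epsilon.$$
By symmetry, $F^-$ contains a cell $G'\in\mathcal S$ with $z_{G'}\le\bar\eta_{F^-}+V/8+\epsilon$. This proves (3).

On $E$ we have $|\eta-z_E|\le V+\epsilon$. Therefore (3) implies
$$\eta(E)\subseteq T_E,\qquad|T_E|\le8V_E+34\epsilon.\tag{4}$$
In particular, $\eta(G)\subseteq I_G$.

**Unreadable cells.** Let $\mathcal U$ be the family of reached, unreadable cells of depth at most $h'$. Define
$$K=\max_{E_0}\frac1{\nu(E_0)}\sum_{E\in\mathcal U,\ E\subseteq E_0}\nu(E),$$
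which is finite. Fix $E_0$, and let $\mathcal F$ be its maximal sparse subcells, allowing $E_0$ itself. These are disjoint. The members $E$ of $\mathcal U$ inside $E_0$ are of three kinds.

1. *$E$ lies in no member of $\mathcal F$.* Since $E$ has a sparse $k$-descendant, some $F\in\mathcal F$ is an $i$-descendant of $E$ with $1\le i\le k$. The volumes of these cells sum to at most $\sum_{F\in\mathcal F}\sum_{i=1}^k2^i\nu(F)\le2\nu(E_0)/q$.
2. *$E$ lies in some $F\in\mathcal F$, fewer than $J$ levels below it.* These contribute at most $J\nu(E_0)$.
3. *$E$ lies in a $J$-descendant of some $F\in\mathcal F$.* That descendant is reached. Since $F$ is sparse, these contribute at most $\frac78K\nu(E_0)$.

It follows that $K\le8(2/q+J)=3776/q$.

**Counting.** Suppose that $\tau\in I_G$ and $|I_G|>68\epsilon$. By (4), every readable ancestor $E$ of $G$ satisfies $34\epsilon<8V_E$, and hence $M_E(\tau)\le|T_E|<16V_E$. By Lemma 1, the cells with $M_E(\tau)<16V_E$ form a $(256\cdot94/q)$-packed family.

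The union of this family with $\mathcal U$ is $(27840/q)$-packed, and it contains every ancestor of $G$ of depth at most $h'$. By Lemma 3 and $qh'\ge qh-471$, the number of such cells $G$ is at most
$$2^h\exp(1-qh'/27840)\le3\cdot2^{h(1-q/20000)}=3\cdot2^{h(1-6cq)}.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Proof Outline.** We begin with a deterministic comparison inequality. It does not assume that the pilot threshold is accurate, which is what lets us avoid logarithmic factors. We then check the label budget and bound the estimation errors.

### C.1 A comparison inequality

For a function $e\ge0$, put $\Psi[e]=2e\,\mathbb 1\{|s-\gamma|\le2e\}$. Let $\hat e=|\hat\eta-\eta|$ and $\tilde e=|\tilde\eta-\eta|$. Define
$$U=\{s\le\omega\}\cup\{|s-\tilde\gamma|\le3\omega\},\qquad\Phi=\Psi[\hat e]\,\mathbb 1_{U\cup\{2\hat e>\omega\}},\qquad\tilde\Phi=\Psi[\tilde e]\,\mathbb 1\{2\tilde e>\omega\}.$$

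**Lemma 4.** *Let $\xi\ge0$. For a fixed cost, assume $\tilde\gamma=\gamma$. For a bounded rate, assume $P_X(\tilde s<\tilde\gamma)\le\delta+\xi$ and $P_X(\tilde s\le\tilde\gamma)\ge\delta-\xi$. Then every plug-in rule $g$ of $\hat\eta$ satisfies*
$$\mathcal E(g)\le4\int(\Phi+\tilde\Phi)\,dP_X+3\xi.$$

*Proof.* For a fixed cost, the pointwise excess is at most $2\hat e$, and it vanishes where $|s-\gamma|>\hat e$. It is therefore at most $\Psi[\hat e]$, which equals $\Phi$ when $\tilde\gamma=\gamma$.

For a bounded rate, let $\chi$ be the abstention probability of the Bayes rule with threshold $\gamma$. Let $Q$ be the set where $\hat\eta$ and $\eta$ predict different labels. Since $\int(\hat\chi-\chi)\,dP_X=0$, we have $\mathcal E(g)=A+B$, where
$$A=\int(\hat\chi-\chi)(s-\gamma)\,dP_X=\int|\hat\chi-\chi|\,|s-\gamma|\,dP_X,\qquad B=\int_Q2s(1-\hat\chi)\,dP_X.$$

*The term $A$.* The measures $(\hat\chi-\chi)_+P_X$ and $(\chi-\hat\chi)_+P_X$ have equal mass. Let $\pi$ be a measure on pairs $(x,y)$ with these two marginals. For $\pi$-almost every pair, $s(x)\ge\gamma\ge s(y)$ and $\hat s(x)\le\hat s(y)$. With $\Delta=s(x)-s(y)$, it follows that
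$$A=\int\Delta\,d\pi,\qquad\Delta\le\hat e(x)+\hat e(y).$$

Let $z$ be the member of the pair with the larger error. Then $|s(z)-\gamma|\le\Delta\le2\hat e(z)$, so $\Delta\le\Psi[\hat e](z)$. If $\Delta>\omega$, then $2\hat e(z)>\omega$. If $\Delta\le\omega$ and $|\tilde\gamma-\gamma|\le2\omega$, then $z\in U$. In both cases $\Delta\le\Phi(x)+\Phi(y)$. The marginals of $\pi$ sum to at most $P_X$, so these pairs contribute at most $\int\Phi\,dP_X$.

It remains to treat pairs with $\Delta\le\omega$ when $|\tilde\gamma-\gamma|>2\omega$. If $\tilde\gamma>\gamma+2\omega$, their mass is at most
$$\int_{\{s\le\gamma+\omega\}}(1-\chi)\,dP_X=P_X(s\le\gamma+\omega)-\delta\le P_X(s\le\gamma+\omega,\ \tilde s\ge\tilde\gamma)+\xi.$$
If $\tilde\gamma<\gamma-2\omega$, their mass is at most
$$\int_{\{s\ge\gamma-\omega\}}\chi\,dP_X=\delta-P_X(s<\gamma-\omega)\le P_X(s\ge\gamma-\omega,\ \tilde s\le\tilde\gamma)+\xi.$$
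On the last event in either display, $\tilde e\ge\max(\omega,|s-\gamma|)$, so $\tilde\Phi\ge\omega$. These pairs have $\Delta\le\min(\omega,1)$, and hence contribute at most $\int\tilde\Phi\,dP_X+\xi$. Altogether,
$$A\le\int(\Phi+\tilde\Phi)\,dP_X+\xi.$$

*The term $B$.* On $Q$ we have $s\le\hat e$. Where $0<s\le\gamma/2$, we have $\chi=1$ and $2s(1-\hat\chi)\le2|\hat\chi-\chi|\,|s-\gamma|$. Where $s>\gamma/2$, we have $|s-\gamma|\le s\le\hat e$, and either $s\le\omega$ or $\hat e>\omega$. There $2s\le\Phi$. Thus $B\le2A+\int\Phi\,dP_X$, and the lemma follows. ∎

### C.2 The label budget

If $H$ does not exist, then $n<1600$ and the theorem holds by the choice of $C$. Otherwise, the maximality of $H$ gives
$$\epsilon^{1+\alpha}\le C\varrho_n\big(D(1-cq)\big).\tag{5}$$
We also have $\epsilon\le w\le2^t\epsilon$, and hence $\omega\le4^t\epsilon$.

Let $\Omega$ be the event that the screening averages satisfy the hypothesis of Lemma 2. Conditioning on the sampled points and applying Hoeffding's inequality gives
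$$\mathbb P(\Omega^c)\le2^{h+1}e^{-2H^2}\le C\epsilon^{1+\alpha}.\tag{6}$$

Put $n_0=2^{H(1-cq)}\epsilon^{-2}\le n/200$. The pilot requests at most $4n_0$ labels. The screening requests at most $2^{(H+3)/2}H^2\epsilon^{-2}\le14n_0$.

In each of the three intervals forming $W$, choose a grid of mesh at most $\epsilon$ that includes the endpoints. This takes at most $24\cdot4^t$ points in all, and the interval of each marked cell contains one of them. On $\Omega$, Lemma 2 therefore bounds the cost of refinement by
$$24\cdot4^t\cdot3\cdot2^{h(1-6cq)}\cdot2^{H-h}\cdot2\epsilon^{-2}\le144n_0,$$
where we used $t\le cqH$ and $h\ge H/2$. Thus Step 5 is not skipped on $\Omega$.

### C.3 The excess risk

**Unserved cells.** Let $\mathcal Z$ be the union of all cells that were sampled but not served. It is empty in the membership model. In the other models, a cell of mass $p$ from which $r$ labels are requested has expected unserved mass
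$$p\,\mathbb P(\mathrm{Bin}(m,p)<r)=\sum_{i<r}\frac{i+1}{m+1}\,\mathbb P(\mathrm{Bin}(m+1,p)=i+1)\le\frac r{m+1}.$$
Each step uses a fresh block, and the requests sum to at most $n$. Hence $\mathbb EP_X(\mathcal Z)\le n/m$.

**Served cells.** Let $e_0=\tilde e$ on the served pilot cells, and $e_0=0$ elsewhere. Let $e_1=\hat e\,\mathbb 1_\Omega$ on the narrow cells and the cells served in Step 5, and $e_1=0$ elsewhere. By (HÖ), Lemma 2 and Hoeffding's inequality, for every $x$ and $u>0$,
$$\mathbb P\big(e_0(x)>(C+u)w\big)\le2e^{-2u^2},\qquad\mathbb P\big(e_1(x)>(C+u)\epsilon\big)\le2e^{-2u^2}.$$

We use the peeling argument of Audibert and Tsybakov (2007). Suppose that a random function $e$ has such a tail at scale $v$, and let $p\ge0$. Splitting according to the dyadic size of $e/v$ and applying (MA) gives
$$\mathbb E\int e^p\,\Psi[e]\,dP_X\le Cv^{1+p+\alpha}\Big(1+\sum_{j\ge1}2^{j(1+p+\alpha)}\sup_x\mathbb P\big(e(x)>2^{j-1}v\big)\Big)\le C_p\,v^{1+p+\alpha}.\tag{7}$$

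Now work on $\Omega$, and let $x\notin\mathcal Z$. Then $\tilde e(x)=e_0(x)$, and $\hat e(x)$ equals $e_0(x)$ or $e_1(x)$. If $x\in U$, then $\eta(x)\in W$. The screening cell of $x$ is then narrow or marked, so $\hat e(x)=e_1(x)$. Consequently, on $\Omega$,
$$\Phi+\tilde\Phi\le\Psi[e_1]+2(2e_0/\omega)^{1+\alpha}\Psi[e_0]+4\cdot\mathbb 1_{\mathcal Z}.$$
By (7), the expected integral of the right side is at most
$$C\epsilon^{1+\alpha}+C(w^2/\omega)^{1+\alpha}+4\,\mathbb EP_X(\mathcal Z)\le C\epsilon^{1+\alpha}+4\,\mathbb EP_X(\mathcal Z),$$
because $w^2/\omega=2^{-t}w\le\epsilon$. Lemma 4 with $\xi=0$, together with (5) and (6), proves the theorem in Settings 1 and 2.

**Setting 3.** Put $\xi=\sqrt{\log m/m}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $m$ independent draws is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2m\xi^2}=2/m^2$.

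Applied in Step 3, this gives the hypothesis of Lemma 4. Applied in Step 7, it shows that the true abstention rate lies in $[\delta-2\xi,\delta]$. Ties cause no difficulty, because $\hat\chi$ is a convex combination of $\mathbb 1\{\hat s<u\}$ and $\mathbb 1\{\hat s\le u\}$. Raising the cutoff until the rate equals $\delta$ gives a plug-in rule and lowers the risk by at most $2\xi$. The additional expected excess is therefore at most $5\xi+4/m^2$. ∎

## Appendix D: Proof of Theorem 2

At most $n$ averages are completed. Each differs from its mean by more than the current $\epsilon$ with probability at most $2n^{-4}$. Assume that none does.

For a visited cell $E$, let $v$ be the range of the true averages of its $k$-descendants. Then $v\le V_E\le2v$ and $|\hat v-v|\le2\epsilon$. The supremum of $\eta$ on $E$ exceeds the largest true average by at most $v$, and similarly for the infimum. Thus $\eta(E)\subseteq I$.

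Suppose that $E$ is not split. If $\hat v\le8\epsilon$, then $|\hat\eta-\eta|\le21\epsilon$ on $E$. Otherwise $I$ contains the values of both functions and neither threshold, so the decision on $E$ is optimal. By (MA), a completed pass has excess risk at most $C\epsilon^{1+\alpha}$.

Suppose that $E$ is split. Then $V_E>6\epsilon$, and some $\tau\in\{\lambda,1-\lambda\}$ is within $\hat v+4\epsilon\le2V_E$ of $[\inf_E\eta,\sup_E\eta]$. Every cell $E'\supseteq E$ then has $0<M_{E'}(\tau)\le3V_{E'}$. By Lemmas 1 and 3, the number of split cells of depth $j$ is at most
$$2\cdot2^je^{1-qj/846}\le6\cdot2^{j(1-q/600)}.$$
By (HÖ), a split at depth $j$ also requires $2^j\le C\epsilon^{-D/\beta}$.

Summing over depths and passes, all passes down to accuracy $\epsilon$ use at most
$$Cq^{-1}\epsilon^{-2-D(1-q/600)/\beta}\log n$$
labels. Take the smallest dyadic $\epsilon\le1$ for which this is at most $n$. If there is none, the claimed bound is trivial for large enough $C$. ∎

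## Appendix E: Proof of Theorem 3

**A bump of good quality.** Let $\ell=\lceil\log_2 2D\rceil$, and define
$$\Lambda(u)=\min\{1,\ 2^\ell u,\ 2^\ell(1-u)\},\qquad\varphi(x)=\prod_{i=1}^D\Lambda(x_i).$$
The function $\varphi$ vanishes on the boundary of $[0,1]^D$ and is $4D^{3/2}$-Lipschitz. Its average is $(1-2^{-\ell})^D\ge1/2$.

Consider a product of dyadic intervals $\prod_iI_i$. Let $u_i$ and $l_i$ be the supremum and infimum of $\Lambda$ on $I_i$. The variation of $\varphi$ on this box is $V=\prod u_i-\prod l_i$. Either $\Lambda$ is affine on $I_i$ or $u_i-l_i=1$. In both cases, $|I_i|\operatorname{Lip}(\Lambda|_{I_i})\le2^\ell(u_i-l_i)$.

Halve every side $2\ell+1$ times. On each resulting box, the variation is at most
$$2^{-\ell-1}\sum_i(u_i-l_i)\prod_{j\ne i}u_j\le D2^{-\ell-1}V\le V/4.$$
Two of these boxes therefore have averages that differ by at least $V/2$.

Let $\varphi_B$ be $\varphi$ transported affinely to a cell $B$ and extended by zero. Since $k\ge D(2\ell+1)$, every multiple of $\varphi_B$ satisfies the condition in (QU) on all subcells of $B$.

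**Define the regression functions.** Identify cells with their binary addresses. For a cell $F$ with children $F0$ and $F1$, put $\psi_F=\varphi_{F0}-\varphi_{F1}$. Let $H$ be the least positive integer with
$$2^{H(1-4q+2\beta/D)}\ge8n,\tag{8}$$
and let $\epsilon=b\,2^{-H\beta/D}$.

Descend from the cell with address $1$. Stop as soon as the address ends in $k-1$ zeros or has length $H$. The stopping cells, called *pieces*, partition cell $1$. A piece is *free* if its address contains no run of $k-1$ zeros.

Harris's inequality (1960) states that increasing events in independent bits are positively correlated. The absence of such a run at a given position is an increasing event of probability $1-2q$. The number $N$ of free pieces therefore satisfies
$$N\ge2^{H-1}(1-2q)^H\ge2^{H(1-4q)-1}.\tag{9}$$

Choose signs $\sigma_F\in\{-1,1\}$ for the free pieces, and set $\sigma_F=1$ for the other pieces. Define
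$$\eta_\sigma=\lambda+b\,\psi_0+\epsilon\sum_{\text{pieces }F}\sigma_F\psi_F,$$
where $\psi_0$ belongs to the cell with address $0$. The values of $\eta_\sigma$ lie in $[\lambda/2,1/2)$.

*(HÖ) holds.* Put $A=8D^{3/2}$. A signed sum of functions $\psi_F$ over disjoint cells of depth at most $j$ is bounded by $1$ and is $A2^{j/D}$-Lipschitz. Its $\beta$-Hölder constant is thus at most $A2^{j\beta/D}$. Hence $\eta_\sigma$ has Hölder constant at most $3Ab\le L$.

*(QU) holds.* Cells inside a child of a piece, or inside a child of cell $0$, were treated above. The root and cell $0$ have variation $2b$, and cells $00$ and $01$ are witnesses for both.

Every remaining cell lies in cell $1$, is a union of pieces, and has variation at most $2\epsilon$. Appending at most $k-1$ zeros to its address reaches a piece. The children of that piece have averages that differ by at least $\epsilon$, so they are witnesses.

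**Define the marginal.** Let $\mu$ be a probability measure on the open cube with $\mu(\varphi\le u)=u^{1+\alpha}$ for $0\le u\le1$. Such a measure can be placed on a segment along which $\varphi$ rises from $0$ to $1$. Note that $\int\varphi\,d\mu\ge1/2$.

In the fixed-cost problem, put $\delta=1/2$. Let $p=\min(\delta,1-\delta)\epsilon^\alpha$. Build $P_X$ from affine copies of $\mu$, with mass

- $p/(2N)$ on each child of each free piece;
- $\delta-p/2$ on cell $00$;
- $1-\delta-p/2$ on cell $01$.

This marginal does not depend on $\sigma$. For every $\sigma$, we have $P_X(\eta_\sigma>\lambda)=\delta$ and $P_X(\eta_\sigma=\lambda)=0$. The threshold is therefore $\gamma=1/2-\lambda$ in both abstention problems. Moreover,
$$P_X(|\eta_\sigma-\lambda|\le u)\le p(u/\epsilon)^\alpha+(u/b)^\alpha\le C_0u^\alpha,$$
so (MA) holds.

**Apply Assouad's method.** Let $\mathbb P_\sigma$ be the law of the learner's transcript. For a free piece $F$, let $n_F$ be the number of queries in $F$, and let $\sigma^F$ be $\sigma$ with the sign of $F$ reversed. The chain rule and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give
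$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^F})\le\frac{16\epsilon^2}\lambda\,\mathbb E_\sigma n_F.$$
By (8) and (9), the average of this over $\sigma$ and $F$ is at most
$$\frac{16\epsilon^2n}{\lambda N}\le\frac{4b^2}\lambda\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

For $x\in F$, the two signs give the values $\lambda\pm\epsilon|\psi_F(x)|$. For any randomized decision at $x$, its fixed-cost excesses under the two signs sum to at least $\epsilon|\psi_F(x)|$. The integral of this quantity over $F$ is at least $\epsilon p/(2N)$. Pairing $\sigma$ with $\sigma^F$ and summing over $F$ gives
$$2^{-N}\sum_\sigma\mathbb E_\sigma\mathcal E(\hat g)\ge\frac{\epsilon p}{4N}\sum_F2^{-N}\sum_\sigma\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^F})\big)\ge\frac{\epsilon p}8.$$
By the minimality of $H$, this is at least $C^{-1}\varrho_n(D(1-4q))$, uniformly in $q$.

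**Bounded rate.** The two problems have the same Bayes rule $g^*$, and it abstains at rate exactly $\delta$. If the learner's expected abstention rate is at most $\delta$, then
$$\mathbb ER(\hat g)-R(g^*)\ge\mathbb ER_\lambda(\hat g)-R_\lambda(g^*).$$
The same lower bound follows. ∎

**Remark 1.** Suppose that witnesses may be measurable subsets. Make all $2^{H-1}$ depth-$H$ subcells of cell $1$ free pieces. In any cell that is a union of pieces, the union of the children carrying positive bumps and its complement are witnesses of relative volume $1/2$. The proof above, with $4q$ deleted from (8) and (9), then gives the lower bound $C^{-1}\varrho_n(D)$.

## Appendix F: Proof of Theorem 4

**Upper bound.** Let $h=\lfloor\frac12\log_2n\rfloor$. Query $\lfloor\sqrt n\rfloor$ uniform points in each cell of depth $h$, and let $\hat\eta$ be the label average on each cell. By Corollary 1, its plug-in rule satisfies
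$$\mathbb E\,\mathcal E(\hat g)\le2\,\mathbb E\int|\hat\eta-\eta|\,d\nu\le2e^{1-qh/94}+\lfloor\sqrt n\rfloor^{-1/2}\le Cn^{-q/131}.$$

**Lower bound.** Use the construction of Appendix E with $\varphi\equiv1$, $P_X=\nu$ and $\epsilon=b=\frac12\min(\lambda,1/2-\lambda)$. Let $H$ be the least integer with $2^{H(1-4q)}\ge8n$.

The function $\eta_\sigma$ is now constant on each child of a piece and on each child of cell $0$. Hence (QU) holds without the restriction $q\le q_0(D)$. The average divergence is again at most $4b^2/\lambda\le1/2$. On each free piece, the excesses under the two signs sum to at least $b2^{-H}$. The average excess risk is therefore at least
$$\frac{bN2^{-H}}4\ge\frac b8\,2^{-4qH}\ge C^{-1}n^{-8q}.$$
The last step uses $2^{H-1}\le(8n)^{1/(1-4q)}\le(8n)^2$, which holds because $q\le1/8$. ∎
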